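# The Optimal Number of Rounds for Bayesian Federated Learning with Quantised Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian federated learning, a server samples from a posterior distribution using compressed stochastic gradients sent by intermittently available clients. For strongly log-concave posteriors, Vono et al. proved that their algorithm `QLSD` reaches Wasserstein accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ rounds. We keep their client step and their assumptions, which involve only second moments, and replace the server update by a velocity-jump process. The number of rounds falls to $\tilde O(\mathtt V/\varepsilon)$ plus a term polylogarithmic in $1/\varepsilon$, where $\mathtt V$ is an explicit variance parameter. No factor of the condition number or of the dimension multiplies $\mathtt V/\varepsilon$, and we prove that every server needs $\Omega(\mathtt V/\varepsilon)$ rounds. We also obtain matching bounds for clients with memory, for which compression and heterogeneity disappear from the leading term.

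## 1 INTRODUCTION

Federated learning fits a common model to data that never leave their owners. Its Bayesian version asks for a sample from the posterior distribution, so that uncertainty can be reported with predictions. Communication is the scarce resource: clients are often unavailable, their messages are compressed, and their data pull the model in different directions.

Vono et al. (2022) treated these three difficulties together with Quantised Langevin Stochastic Dynamics (`QLSD`). Their main theorem bounds the squared Wasserstein bias by a multiple of the step size. For a $1$-strongly convex potential on $\mathbb R^d$ with condition number $\kappa$, it gives accuracy $\varepsilon$ after

$$\tilde O\Big(\frac1{\varepsilon^2}\Big[\kappa^2d+\frac{1+\omega}{p}(\mathtt B^\star+\kappa\mathtt Md)\Big]\Big)\tag{1}$$

rounds. Here $\omega$ measures compression, $p$ participation, $\mathtt B^\star$ heterogeneity and $\mathtt M$ the regularity of the stochastic gradients. Later federated work has studied log-Sobolev targets and other compression schemes (Sun et al., 2022; Karagulyan and Richtárik, 2023), and local steps (Plassier et al., 2023; Liang et al., 2026).

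The closest results concern serial sampling with noisy gradients; see Table 1. Paulin and Whalley (2026) obtain the rate $1/\varepsilon$ for stochastic gradient Langevin dynamics under a fourth moment, and Xiong and Rao (2026) under sub-Gaussian noise. Paulin and Whalley also show that, over noises of a given variance, the bias is as large as the square root of the step size. A finer analysis of the bias of `QLSD` therefore cannot improve the exponent in (1).

With variance $\sigma^2$ and no higher moment, Chen et al. (2026) reach total variation $\varepsilon$ with $\tilde O(\kappa\sqrt d(1+\sigma^2/\varepsilon))$ queries, and prove that $\Omega(\sigma^2/\varepsilon)$ are needed. Ou and Wang (2026) close this gap in fixed dimension, with dimension-dependent constants. Converting such total variation bounds into $W_2$ bounds loses a square root in general.

*Table 1: Terms polynomial in $1/\varepsilon$ in the cost of sampling with finite-variance gradients, up to logarithms. For serial methods, $\mathtt V$ denotes the variance parameter of the cited work.*

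| Method | Distance | Cost | Matched by a lower bound |
|---|---|---|---|
| Vono et al. (2022) | $W_2$ | see (1) | no |
| Paulin and Whalley (2026) | $W_2$ | $\mathtt V/\varepsilon^2+\kappa\sqrt d/\varepsilon$ | no |
| Chen et al. (2026) | TV | $\kappa\sqrt d\,\mathtt V/\varepsilon$ | up to $\kappa\sqrt d$ |
| Ou and Wang (2026) | TV | $C_d\,\mathtt V/\varepsilon$ | for fixed $d$ |
| This work | $W_2$ and TV | $\mathtt V/\varepsilon$ | in all parameters |

**Contributions.** (1) Under the assumptions of Vono et al. and with unchanged clients, we replace (1) by $\tilde O(\mathtt V/\varepsilon+K_0)$, where $\mathtt V=(1+\omega)(\mathtt B^\star+\mathtt Md)/p$ and $K_0$ does not depend on $\varepsilon$. In the serial case this removes the factor $\kappa\sqrt d$ from the leading term of Chen et al. and extends the guarantee to $W_2$. (2) We show that client memory removes $\omega$ and $\mathtt B^\star$ from the leading term, without any finite-sum structure. (3) We prove that both leading terms are optimal. In particular, no server can avoid paying for heterogeneity when clients are memoryless, even if their gradients are exact.

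**Notations and Conventions.** We write $\mathcal N$ for the standard Gaussian law on $\mathbb R^d$, $\mu f=\int f\,\mathrm d\mu$ and $[b]=\{1,\dots,b\}$. The symbols $W_2$, $\mathrm{TV}$ and $\mathrm{KL}$ denote the Wasserstein distance of order two, total variation and relative entropy. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 QUANTISED VELOCITY JUMPS

**Problem Statement.** The target is $\pi\propto\mathrm e^{-U}$ with $U=\sum_{i=1}^bU_i$, where client $i$ owns $U_i$. In each round the server broadcasts a point $\theta$, and each client $i$ in a random active set $\mathcal A$ draws a fresh copy of a random field $H_i$, its stochastic gradient.

A *memoryless* client returns $\mathscr C_i(H_i(\theta))$, where $\mathscr C_i$ is a random compression operator. This is the client step of `QLSD`. A client *with memory* may instead apply $\mathscr C_i$ to any function of its draws, its past messages and the broadcasts. Algorithms know the constants of Section 3, but access $H_i$ and $\mathscr C_i$ only through these draws.

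**Proposed Methodology.** A round at $\theta$ gives the server the unbiased gradient estimate

$$G(\theta)=p^{-1}\sum_{i\in\mathcal A}\mathscr C_i(H_i(\theta)).\tag{2}$$

We state the method for a $1$-strongly convex potential with minimiser $\theta^\star$, and for any estimate satisfying

$$\mathbb EG(\theta)=\nabla U(\theta),\qquad\mathbb E\|G(\theta)-\nabla U(\theta)\|^2\le\tilde{\mathtt B}+\tilde{\mathtt M}\langle\theta-\theta^\star,\nabla U(\theta)\rangle.\tag{3}$$

An $\mathtt m$-strongly convex potential is reduced to this case by working with $\sqrt{\mathtt m}\,\theta$, which divides $\tilde{\mathtt B}$ and $\tilde{\mathtt M}$ by $\mathtt m$.

Given a point $\theta_0$ and $R\ge\|\theta_0-\theta^\star\|$, let $N=2+d+\kappa+\tilde{\mathtt B}+\tilde{\mathtt M}+R+1/\varepsilon$. For a large absolute constant $C_0$, set

$$\ell=\lceil C_0\log N\rceil,\quad T=\ell^2,\quad\Lambda=\ell^4d,\quad\tau=\ell^{10}\Big[\frac{\tilde{\mathtt B}+\tilde{\mathtt M}d}{\varepsilon}+(\kappa+\sqrt\kappa\,\tilde{\mathtt M})d\Big].$$

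Let also $\gamma=(\kappa+\tilde{\mathtt M}+100\kappa\tilde{\mathtt B}/d)^{-1}$ and $r(s)=s\mathbf 1\{0\le s\le\ell\}$.

> **Algorithm 1: Quantised Velocity Jumps (`QVJ`)**
>
> 1. Make $\ell$ independent runs of $\theta\leftarrow\theta-\gamma G(\theta)$ from $\theta_0$, each of $\lceil\ell/\gamma\rceil$ steps. Let $\hat\theta$ be an endpoint within distance $2\sqrt{d/\kappa}$ of more than half of the endpoints, or $\theta_0$ if there is none.
> 2. Draw independently $x\sim\mathrm N(\hat\theta,\mathrm I_d/\kappa)$ and $v\sim\mathcal N$.
> 3. For a duration $T$, move according to $\dot x=v$, with two independent Poisson clocks.
>    - At rate $1$, redraw $v\sim\mathcal N$.
>    - At rate $\tau\ell$, obtain $G(x)$ and let $u$ be the projection of $G(x)/\tau$ on the centred ball of radius $1/2$. Draw $\xi\sim\mathrm N(0,1)$ and put $s=\langle u,v\rangle+(1-\|u\|^2)^{1/2}\xi$. With probability $r(s)/\ell$, set $v\leftarrow v-2su$.
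> 4. Return $x$. Return $\theta_0$ instead if step 3 asks for more than $2\tau\ell T$ calls, or if $\|x-\theta_0\|>R+\sqrt{2\Lambda}$.

The jump is a truncated form of the Gaussian velocity jump of Monmarché et al. (2020). Unbiased gradient estimates were used in related jump processes by Pakman et al. (2017) and Bierkens et al. (2019). Step 1 is the majority device of Nemirovski and Yudin (1983).

Without the two truncations, the jumps would preserve $\pi\otimes\mathcal N$ whatever the noise. The main error is thus the bias of the projection, of order (variance)$/\tau$. It acts for a polylogarithmic time only, because the relaxation rate of the process does not deteriorate with $\kappa$.

**Alternative with Memory.** The method `QVJ`$^{++}$ runs Algorithm 1, but answers each call at $\theta$ over several rounds. During its first $n$ active rounds, client $i$ forms the average $\bar H_i$ of $n$ draws of $H_i(\theta)$. During the next $J+1$, starting from $\eta_{i,0}=0$, it sends

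$$g_{i,j}=\mathscr C_i(\bar H_i-\eta_{i,j})\quad\text{and sets}\quad\eta_{i,j+1}=\eta_{i,j}+g_{i,j}/(1+\omega),\qquad0\le j\le J.$$

The server uses $G(\theta)=\sum_i(\eta_{i,J}+g_{i,J})$. The integers $n$ and $J$ are given in Section S2. The memory update is that of Horváth et al. (2019), also used in `QLSD`$^{++}$; repeating it on a fixed vector follows Huang et al. (2022).

## 3 THEORETICAL ANALYSIS

We use the assumptions of Theorem 1 of Vono et al., in the form given in their supplement. All draws are independent, and identically distributed across rounds.

**H1.** Each $U_i$ is $C^1$, $U$ is $\mathtt m$-strongly convex and $\nabla U$ is $\mathtt L$-Lipschitz. We put $\kappa=\mathtt L/\mathtt m$.

**H2.** For some $\omega\ge1$ and all $i,y$: $\mathbb E\mathscr C_i(y)=y$ and $\mathbb E\|\mathscr C_i(y)-y\|^2\le\omega\|y\|^2$.

**H3.** For all $i,\theta,\theta'$:

(i) $\sum_j\mathbb EH_j(\theta)=\nabla U(\theta)$;

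(ii) $\mathbb E\|H_i(\theta)-H_i(\theta')\|^2\le\mathtt M\langle\theta-\theta',\nabla U_i(\theta)-\nabla U_i(\theta')\rangle$;

(iii) $\mathbb E\|H_i(\theta^\star)\|^2\le\mathtt B^\star/b$ and $\mathbb E\|\sum_jH_j(\theta^\star)\|^2\le\sigma_\star^2$.

**H4.** Each client is active with probability $p\in(0,1]$ in each round.

By independence, we may assume $\sigma_\star^2\le\mathtt B^\star$. Define

$$\mathtt V=\frac{(1+\omega)(\mathtt B^\star+\mathtt Md)}{p\,\mathtt m},\qquad\mathtt V_+=\frac{\sigma_\star^2+\mathtt Md}{p\,\mathtt m}.$$

We are given $\theta_0$ and $R\ge\sqrt{\mathtt m}\|\theta_0-\theta^\star\|$. In Theorems 1 and 2, $\tilde O$ hides a fixed power of $\log(2+d+b+\kappa+\mathtt V+R+1/\varepsilon)$.

**Non-Asymptotic Analysis for Algorithm 1.**

**Theorem 1.** *Assume H1–H4 and let $\varepsilon\in(0,1]$. With memoryless clients, the law $\mu$ of the output of `QVJ` satisfies*

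$$\max\{\sqrt{\mathtt m}\,W_2(\mu,\pi),\ \mathrm{TV}(\mu,\pi)\}\le\varepsilon.\tag{4}$$

*On every run, the number of rounds is $\tilde O(\mathtt V/\varepsilon+K_0)$, where*

$$K_0=\kappa d+\frac{1+\omega}{p\,\mathtt m}\Big(\sqrt\kappa\,\mathtt Md+\frac{\kappa\mathtt B^\star}{d}\Big).$$

For a large budget of $K$ rounds, $\mathtt mW_2^2$ is therefore $\tilde O(\mathtt V^2/K^2)$, against order $1/K$ in (1). When $d\ge\kappa$, $K_0$ is at most the bracket in (1), so the bound is no worse than (1), up to logarithms, for any $\varepsilon\le1$.

**Non-Asymptotic Analysis for the Alternative with Memory.**

**Theorem 2.** *Assume H1–H4 and let $\varepsilon\in(0,1]$. Then `QVJ`$^{++}$ achieves (4) within $\tilde O(\mathtt V_+/\varepsilon+K_+)$ rounds, where $K_+=\omega\kappa d/p+(\sqrt\kappa+\kappa/d)\mathtt V_+$.*

**Lower Bounds.** Assumptions H1 and H3 force $b\mathtt M\ge\mathtt m$. The next result asks for a constant margin in this inequality.

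**Theorem 3.** *Fix any $d\ge1$, $b\ge2$ and constants in H1–H4 with $\kappa\ge3$, $b\mathtt M\ge8\mathtt m$ and $\sigma_\star^2\le\mathtt B^\star$. Let $\varepsilon\le c$. Suppose that an algorithm uses at most $K$ rounds and achieves $\min\{\sqrt{\mathtt m}W_2(\mu,\pi),\mathrm{TV}(\mu,\pi)\}\le\varepsilon$ on every instance with these constants and $\sqrt{\mathtt m}\|\theta^\star\|\le1$. Then $K\ge c\mathtt V_+/\varepsilon$. If the clients are memoryless, then $K\ge c\mathtt V/\varepsilon$.*

The minimax number of rounds is thus $\tilde\Theta(\mathtt V/\varepsilon)$ without memory, once $\varepsilon\le\min(c,\mathtt V/K_0)$. With memory it is $\tilde\Theta(\mathtt V_+/\varepsilon)$, once $\varepsilon\le\min(c,\mathtt V_+/K_+)$.

## 4 CONCLUSION

We have determined, up to logarithms, the number of rounds needed at small error under the assumptions of `QLSD`, with and without client memory. Theorem 3 also shows that no Metropolis-type correction can give geometric convergence uniformly under these assumptions.

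We do not claim that $K_0$ and $K_+$ are optimal, so the complexity at moderate accuracy remains open. The lower bounds are worst-case statements, and particular oracles, such as light-tailed ones, allow faster sampling. The logarithmic factors were chosen to keep the proofs short, and we report no experiments.

---

# Supplementary Material

**Notations and conventions.** We take $\mathtt m=1$ throughout. In Sections S1 and S2 we also take $\theta^\star=0$ and $U(0)=0$, so that

$$\|x\|^2\le\min\{2U,\langle x,\nabla U\rangle\},\qquad\|\nabla U\|^2\le\kappa\min\{2U,\langle x,\nabla U\rangle\}.$$

A quantity is *negligible* if it is at most $C\ell^CN^C\mathrm e^{-c\ell}$. The constants $c,C$ never depend on $C_0$, which is chosen last. A negligible quantity can therefore be made smaller than any fixed power of $1/(\ell N)$.

We use four published results.

- **(T)** If $\nu$ is $1$-strongly log-concave, then $W_2^2(\cdot,\nu)\le2\mathrm{KL}(\cdot|\nu)$ (Otto and Villani, 2000).
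- **(R)** Let $\rho$ have a finite second moment and a positive, locally Hölder density on $\mathbb R^d$. The optimal map from $\rho$ to $\pi$ is $\nabla\varphi$, with $\varphi$ convex and $C^2$, and $\rho=\pi(\nabla\varphi)\det\nabla^2\varphi$ (Caffarelli's theory; see Cordero-Erausquin and Figalli, 2019).
- **(S)** If $\rho_k\to\rho$ in $W_2$ among such measures, the suitably normalised potentials converge pointwise (del Barrio and Loubes, 2019). By convexity, they and their gradients converge locally uniformly.
- **(F)** A martingale started at $0$, with jumps bounded by $a$ and predictable variation at most $a'$, exceeds $y$ with probability at most $\exp(-y^2/(2a'+2ay))$ (Freedman's inequality; see van de Geer, 1995).

## S1 PROOF OF THEOREM 1

### S1.1 Generalised quantised velocity jumps

We study Algorithm 1 under H1 and the following condition.

**HS1.** Calls to $G$ use independent randomness, their law depends only on the query point, and (3) holds.

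Since the variance in (3) is unbounded, we analyse a localised process. Let $\chi_0(t)=\min\{1,(2-t/\Lambda)_+\}$, $\chi=\chi_0\circ U$ and $\hat U=\int_0^U\chi_0$. Then $0\le\hat U\le2\Lambda$ and $\nabla\hat U=\chi\nabla U$.

From now on, $u$ is the projection of $\chi(x)G(x)/\tau$ on the ball of radius $1/2$, and $s=\langle u,v\rangle+(1-\|u\|^2)^{1/2}\xi$. Let $z_t=(x_t,v_t)$ be the Markov process, with semigroup $P_t$, generated by

$$\mathcal L=\langle v,\nabla_x\rangle-(1-\chi)\langle\nabla U,\nabla_v\rangle+\mathcal J+\Gamma-\mathrm I,\qquad\mathcal Jf=\tau\,\mathbb E\big[r(s)\{f(x,v-2su)-f(x,v)\}\big],$$

where the kernel $\Gamma$ redraws $v$ from $\mathcal N$. It coincides with step 3 of Algorithm 1 up to time

$$t_\Lambda=\inf\{t:\mathcal H(z_t)>\Lambda\},\qquad\mathcal H(x,v)=U(x)+\|v\|^2/2.$$

Let $\Pi=\pi\otimes\mathcal N$, let $\hat\Pi\propto\mathrm e^{\hat U}\Pi$, and let $\flat f(x,v)=f(x,-v)$. Between jumps, $z_t$ follows the Hamiltonian flow of $U-\hat U$, which preserves $\hat\Pi$ and is reversed by $\flat$.

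For a law $\mu$ on $\mathbb R^{2d}$ with position marginal $\rho$, write

$$\mathcal E=\mathrm{KL}(\mu|\Pi)=\mathcal E_x+\mathcal E_v,\qquad\mathcal E_x=\mathrm{KL}(\rho|\pi),\qquad\mathcal E_v=\mathrm{KL}(\mu|\rho\otimes\mathcal N).$$

Finally, put $\beta=\ell^{-5}$ and define the following functions of $(x,v)$, with expectations over $G$ and $\xi$:

$$\Delta=\chi\nabla U-\tau\mathbb Eu,\qquad q=\tau\mathbb E\langle u,v\rangle^2,\qquad w=\chi\nabla U-2\tau\mathbb E[s\,r(s)u],$$

$$A=\tau\mathbb E[s\mathbf 1\{|s|\le\ell\}],\qquad D=\chi\langle\nabla U,v\rangle-A,\qquad D_0=\tau\mathbb E[|s|\mathbf 1\{|s|>\ell\}].$$

**Lemma S1.**

*(i) $\tau\mathbb E\|u\|^2\le\beta$ and $\|\Delta\|\le\min\{\beta,(\tilde{\mathtt B}+\tilde{\mathtt M}\langle x,\nabla U\rangle)/\tau\}$.*

*(ii) $\mathcal Lv=-\nabla U-v+w$ and $\|w\|\le C\ell^2(\beta+\sqrt{\beta q})$.*

*(iii) $|D-\langle\Delta,v\rangle|\le D_0\le q+\beta$, and $\Pi D_0$ is negligible.*

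*(iv) $\mathcal J$ is bounded on $L^2(\hat\Pi)$, with adjoint $\mathcal J^*=\flat\mathcal J\flat-A$. The function $A$ is odd in $v$ and $|A|\le\tau\ell$.*

*(v) If $\mathcal E<\infty$, then $\mu D\le C\beta(1+\mathcal E_v)$ and $\mu\|w\|^2\le C\ell^4\beta^2(1+\mathcal E_v)$.*

*Proof.* (i) Put $g=\chi G/\tau$. Where $\chi>0$ we have $U\le2\Lambda$, hence $\|\mathbb Eg\|\le2\sqrt{\kappa\Lambda}/\tau\le1/4$ and

$$\tau^2\mathbb E\|g\|^2\le\tilde{\mathtt B}+4(\sqrt\kappa\tilde{\mathtt M}+\kappa)\Lambda\le\beta\tau.$$

Now $\|u\|\le\|g\|$ and $\Delta=\tau\mathbb E[g-u]$. Since $(t-1/4)_+\le t^2$, we have $\|g-u\|=(\|g\|-1/2)_+\le\min\{\|g\|^2,\|g-\mathbb Eg\|^2\}$.

(ii) The identity follows from the definition of $\mathcal L$, and $w=\Delta+\tau\mathbb E[(1-2s\,r(s))u]$. Given $u$, the law of $s$ is within total variation $C(|\langle u,v\rangle|+\|u\|^2)$ of $\mathrm N(0,1)$. Also $0\le s\,r(s)\le\ell^2$ and $|1-2\mathbb E\xi r(\xi)|\le\mathrm e^{-\ell}$. Therefore

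$$\|w\|\le\beta+\tau\mathrm e^{-\ell}+C\ell^2\tau\,\mathbb E\big[\|u\|\,|\langle u,v\rangle|+\|u\|^3\big].$$

Conclude by Cauchy–Schwarz and $\tau\mathrm e^{-\ell}\le\beta$.

(iii) As $\mathbb Es=\langle\mathbb Eu,v\rangle$, we have $D=\langle\Delta,v\rangle+\tau\mathbb E[s\mathbf 1\{|s|>\ell\}]$. From $|s|\le2\max(|\langle u,v\rangle|,|\xi|)$ and $\ell\ge4$,

$$|s|\mathbf 1\{|s|>\ell\}\le\langle u,v\rangle^2+2|\xi|\mathbf 1\{|\xi|>\ell/2\},$$

which gives $D_0\le q+\beta$. Under $\Pi$ the variable $s$ is standard Gaussian, so $\Pi D_0$ is negligible.

(iv) For fixed $x$ and $u$, reflect $(v,\xi)$ in the hyperplane orthogonal to the unit vector $(u,(1-\|u\|^2)^{1/2})$. This involution preserves the Gaussian law, sends $v$ to $v-2su$ and sends $s$ to $-s$. Hence $\mathcal J$ is bounded and

$$\mathcal J^*f=\tau\mathbb E[r(-s)f(x,v-2su)-r(s)f(x,v)].$$

Changing $(v,\xi)$ into $(-v,-\xi)$ shows that $A$ is odd and that $\flat\mathcal J\flat f=\tau\mathbb E[r(-s)\{f(x,v-2su)-f(x,v)\}]$. It remains to note that $A=\tau\mathbb E[r(s)-r(-s)]$.

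(v) For each $x$, $q$ is a nonnegative quadratic form in $v$ with trace at most $\beta$. Couple the conditional law of $v$ given $x$ optimally with $\mathcal N$. By (T), $\mu q\le2\beta+4\beta\mathcal E_v$ and $\mu\langle\Delta,v\rangle\le\beta\sqrt{2\mathcal E_v}$. Apply (ii) and (iii). ∎

### S1.2 Quantitative bounds for the generalised scheme

**Theorem S1.** *Under H1 and HS1, Algorithm 1 achieves (4), and its number of calls to $G$ is at most*

$$C\ell^{13}\Big[\frac{\tilde{\mathtt B}+\tilde{\mathtt M}d}{\varepsilon}+\kappa d+\sqrt\kappa\,\tilde{\mathtt M}d+\frac{\kappa\tilde{\mathtt B}}d\Big].$$

*The guarantee persists if the output is replaced by $\theta_0$ on a further event of negligible probability.*

*Proof.* There are at most $\ell\lceil\ell/\gamma\rceil+2\tau\ell T$ calls, which gives the count.

In step 1, (3) and $\gamma(\kappa+\tilde{\mathtt M})\le1$ give

$$\mathbb E\|\theta-\gamma G(\theta)\|^2\le\|\theta\|^2-\gamma\langle\theta,\nabla U(\theta)\rangle+\gamma^2\tilde{\mathtt B}\le(1-\gamma)\|\theta\|^2+\gamma^2\tilde{\mathtt B}.$$

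Each endpoint thus has second moment at most $\mathrm e^{-\ell}R^2+\gamma\tilde{\mathtt B}\le d/(10\kappa)$. By the inequalities of Markov and Hoeffding, outside an event of negligible probability more than half of the endpoints have norm at most $\sqrt{d/\kappa}$. Two majorities intersect, so then $\|\hat\theta\|\le3\sqrt{d/\kappa}$.

Condition on such a $\hat\theta$. The law $\mu_0$ of step 2 satisfies $\mathrm{KL}(\mu_0|\Pi)\le5d+\frac d2\log\kappa$, and $\mu_0(\mathcal H>\Lambda/2)$ is negligible. By Lemma S2 below and a Poisson tail bound, the output equals $x_T$ outside an event of negligible probability.

By Lemma S6, $\mathrm{TV}(\mu_0P_T,\Pi P_T)$ is negligible. By Lemma S3, the output law $\mu$ is therefore within negligible total variation of a probability measure $\pi'$ with $|\mathrm d\pi'/\mathrm d\pi-1|\le4\varepsilon/\ell$.

We have $\mathrm{TV}(\pi',\pi)\le2\varepsilon/\ell$. Since relative entropy is at most the chi-square divergence, (T) gives $W_2(\pi',\pi)\le6\varepsilon/\ell$. The output has norm at most $2R+\sqrt{2\Lambda}$, and $\pi'\le2\pi$ has fourth moment at most $Cd^2$. A maximal coupling and Cauchy–Schwarz give

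$$W_2^2(\mu,\pi')\le C(R^2+\Lambda)\,\mathrm{TV}(\mu,\pi')^{1/2},$$

which is negligible. This proves (4) and the last assertion. ∎

#### S1.2.1 Supporting Lemmata

The first lemma justifies the localisation. It also shows that $\langle x,\nabla U\rangle$, which controls the variance, has a time average of order $d$ up to logarithms, whatever $\kappa$.

**Lemma S2.** *Start from a point with $\mathcal H\le\Lambda/2$. Outside an event of negligible probability, $t_\Lambda>T$ and $\int_0^T\langle x_t,\nabla U(x_t)\rangle\,\mathrm dt\le C\ell^7d$.*

*Proof.* Before $t_\Lambda$ we have $\|x\|^2,\|v\|^2\le2\Lambda$. Hence $q\le2\beta\Lambda$ and $\|w\|\le C\ell^2\beta\sqrt\Lambda$. We split $\mathcal H(z_{T\wedge t_\Lambda})-\mathcal H(z_0)$ into three parts.

*Refreshments.* Each adds at most half the squared norm of a fresh Gaussian vector. Outside an event of negligible probability there are at most $2T$ of them, and they add at most $2Td\le\Lambda/8$.

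*Drift of the flow and of $\mathcal J$.* It equals $\langle w,v\rangle+2\tau\mathbb E[r(s)s^2\|u\|^2]\le C\ell^2\beta\Lambda$, so it adds at most $C\ell^4\beta\Lambda\le\Lambda/8$.

*Compensated jumps of $\mathcal J$.* Such a jump changes $\mathcal H$ by at most $C\ell\sqrt\Lambda\|u\|$. The predictable variation is at most $CT\ell^3\Lambda\beta=C\Lambda$. By (F), this martingale exceeds $\Lambda/8$ with probability at most $\exp(-c\sqrt\Lambda/\ell)\le\mathrm e^{-c\ell}$.

Outside these events $\mathcal H(z_{T\wedge t_\Lambda})\le7\Lambda/8$, so $t_\Lambda>T$.

For the integral, let $\Psi=\langle x,v\rangle+\|x\|^2/2$. Before $t_\Lambda$,

$$\mathcal L\Psi=\|v\|^2+\langle x,w\rangle-\langle x,\nabla U\rangle\le C\Lambda-\langle x,\nabla U\rangle.$$

Start from any point with $\mathcal H\le\Lambda$. Then $\Psi(z_0)\le C\Lambda$ and $\Psi\ge-\|v\|^2/2$. A jump of $\mathcal J$ has length at most $\ell$, and the refreshed velocities have total expected squared norm $Td$. So $\mathbb E\|v_{T\wedge t_\Lambda}\|^2\le C\Lambda$, and Dynkin's formula gives

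$$\mathbb E\int_0^{T\wedge t_\Lambda}\langle x_t,\nabla U(x_t)\rangle\,\mathrm dt\le C_1\Lambda T$$

for an absolute constant $C_1$. The integral is continuous and nondecreasing in its upper limit. Apply Markov's inequality and the strong Markov property each time it has grown by $2C_1\Lambda T$. It follows that it exceeds $2C_1\Lambda T\ell=2C_1\ell^7d$ with probability at most $2^{-\ell}$. ∎

The next lemma bounds the error of a stationary start in ratio form, which avoids the square-root loss in $W_2$. Identity (S1) is a fluctuation symmetry in the sense of Lebowitz and Spohn (1999).

**Lemma S3.** *The position marginal of $\Pi P_T$ is within negligible total variation of a probability measure $\pi'$ with $|\mathrm d\pi'/\mathrm d\pi-1|\le4\varepsilon/\ell$.*

*Proof.* Consider the bounded random variable

$$S_t=\int_0^tD(z_{t'})\,\mathrm dt'=\hat U(x_t)-\hat U(x_0)-\int_0^tA(z_{t'})\,\mathrm dt'.$$

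For $\alpha\in\mathbb R$, let $P_t^\alpha f(z)=\mathbb E_z[f(z_t)\exp(\alpha\int_0^tA)]$. On $L^2(\hat\Pi)$, this semigroup is the perturbation of the unitary group of the flow by the bounded operator $\mathcal B_\alpha=\mathcal J+\Gamma-\mathrm I+\alpha A$.

Lemma S1(iv) gives $\mathcal B_\alpha^*=\flat\mathcal B_{1-\alpha}\flat$. Taking adjoints term by term in the Dyson series yields $(P_t^\alpha)^*=\flat P_t^{1-\alpha}\flat$. Apply this to the functions $g\mathrm e^{-(1-\alpha)\hat U}$ and $f\mathrm e^{-\alpha\hat U}$, with $f,g$ bounded:

$$\mathbb E_\Pi\big[g(z_0)f(z_t)\mathrm e^{-\alpha S_t}\big]=\mathbb E_\Pi\big[(\flat f)(z_0)(\flat g)(z_t)\mathrm e^{-(1-\alpha)S_t}\big].\tag{S1}$$

We use three special cases.

- (a) With $g=1$ and $\alpha=1$: $\mathbb E_\Pi[f(z_t)\mathrm e^{-S_t}]=\Pi f$.
- (b) With $g=1$ and $\alpha=0$: the position marginal of $\Pi P_T$ has density $\mathbb E_\Pi[\mathrm e^{-S_T}|x_0=\cdot\,]$ with respect to $\pi$.
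- (c) With $f=g=1$ and uniqueness of Laplace transforms: $\mathbb E_\Pi[\mathrm e^{-S_T}\mathbf 1\{|S_T|>a\}]=\mathbb P_\Pi(|S_T|>a)$ for all $a$.

We claim that the event $\Omega=\{|S_T|>\varepsilon/\ell\}$ has negligible probability under $\mathbb P_\Pi$. By Lemma S1(iii),

$$|D|\le\ell\|\Delta\|+D_1,\qquad D_1=(|\langle\Delta,v\rangle|-\ell\|\Delta\|)_++D_0,$$

and $\Pi D_1$ is negligible. Let $t_1$ be the first time at which $|S_t|=1$. By (a), $\mathbb E_\Pi\int_0^{T\wedge t_1}D_1\le\mathrm eT\,\Pi D_1$. This integral therefore exceeds $\varepsilon/(2\ell)$ with negligible probability.

Convexity gives $U(x)/2\ge U(x/2)$, hence $\Pi\mathrm e^{\mathcal H/2}\le4^d$, and $\Pi(\mathcal H>\Lambda/2)$ is negligible. By Lemmas S1(i) and S2, outside an event of negligible probability,

$$\int_0^T\ell\|\Delta(x_t)\|\,\mathrm dt\le C\ell^8\,\frac{\tilde{\mathtt B}+\tilde{\mathtt M}d}{\tau}\le\frac\varepsilon{2\ell}.$$

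When both bounds hold, $|S_{T\wedge t_1}|\le\varepsilon/\ell<1$. Then $t_1>T$, which proves the claim.

Write the density in (b) as $1+h_1+h_2$, where $h_1=\mathbb E_\Pi[(\mathrm e^{-S_T}-1)\mathbf 1_{\Omega^c}|x_0]$. Then $|h_1|\le2\varepsilon/\ell$, and (c) gives $\pi|h_2|\le2\mathbb P_\Pi(\Omega)$. Since $\pi h_1=-\pi h_2$, the measure $\pi'=(1+h_1-\pi h_1)\pi$ has the required properties. ∎

It remains to show that the process forgets its initial law. We adapt the modified entropy method that Lu (2026) introduced for the underdamped Langevin diffusion. Lemma S5 is a version of Lu's acceleration inequality. We prove it in full because our process has merely measurable jump rates and does not preserve $\Pi$.

In Lemmas S4 and S5, $\mu_t=\mu_0P_t$ has position marginal $\rho_t$ and entropies $\mathcal E(t),\mathcal E_x(t),\mathcal E_v(t)$, with $\mathcal E(0)<\infty$. Differential inequalities are meant in the sense of distributions on $(0,\infty)$.

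**Lemma S4.** *We have $\mathcal E(t)\le\mathcal E(0)+2\Lambda+\tau\ell t$, $\limsup_{t\downarrow0}\mathcal E(t)\le\mathcal E(0)$, and $\mathcal E'\le-\mathcal E_v+\mu_tD$.*

*Proof.* Let $\hat{\mathcal E}(\mu)=\mathrm{KL}(\mu|\hat\Pi)$. Then $\mathcal E(t)=\hat{\mathcal E}(\mu_t)+\mu_t\hat U+\text{const}$, and $(\mu_t\hat U)'=\mu_t(\chi\langle\nabla U,v\rangle)$.

For $\lambda>1+\tau\ell$, define the Markov kernels

$$Q_1=\mathrm I+\mathcal J/(\lambda-1),\qquad Q=\lambda^{-1}\Gamma+(1-\lambda^{-1})Q_1.$$

The process follows the flow and applies $Q$ at the times of a Poisson process of rate $\lambda$. We have $\hat{\mathcal E}(\mu\Gamma)=\hat{\mathcal E}(\mu)-\mathcal E_v$. By Lemma S1(iv), $\hat\Pi Q_1=(1-A/(\lambda-1))\hat\Pi$. Data processing and $\log(1+y)\le y$ then give $\hat{\mathcal E}(\mu Q_1)\le\hat{\mathcal E}(\mu)-\mu Q_1A/(\lambda-1)$. By convexity,

$$\lambda[\hat{\mathcal E}(\mu Q)-\hat{\mathcal E}(\mu)]\le-\mathcal E_v-\mu Q_1A\le\tau\ell.\tag{S2}$$

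The flow preserves $\hat{\mathcal E}$. Conditioning on all Poisson times and using convexity gives $\hat{\mathcal E}(\mu_t)\le\hat{\mathcal E}(\mu_0)+\tau\ell t$, which proves the first two claims.

For $t_0<t$, conditioning on the last Poisson time in $(t_0,t]$, if there is one, gives

$$\mathrm e^{\lambda t}\hat{\mathcal E}(\mu_t)\le\mathrm e^{\lambda t_0}\hat{\mathcal E}(\mu_{t_0})+\int_{t_0}^t\lambda\mathrm e^{\lambda t'}\hat{\mathcal E}(\mu_{t'}Q)\,\mathrm dt'.$$

Thus the derivative of $\hat{\mathcal E}(\mu_t)$ is at most the left side of (S2) at $\mu_t$. Let $\lambda\to\infty$, so that $Q_1A\to A$ uniformly. ∎

**Lemma S5.** *Let $F(t)=\frac12W_2^2(\rho_t,\pi)$. Then $|F'|\le\mathcal E_v+F$ and*

$$F''+F'\le2\mathcal E_v-\mathcal E_x+\big(2F\,\mu_t\|w\|^2\big)^{1/2}.$$

*Proof.* Fix $\eta>0$ and let $y_t=x_t+\eta\zeta$, with $\zeta\sim\mathcal N$ independent of the process. Write $\mathsf F[Y]=\frac12W_2^2(\mathrm{law}(Y),\pi)$ and $F_\eta(t)=\mathsf F[y_t]$. Let $\rho_t^\eta$ be the law of $y_t$, and $\varphi_t$ its potential from (R). Let $\mathcal F_t$ be generated by $\zeta$ and the path up to time $t$. In this proof, $O(\cdot)$ may depend on all parameters and is locally uniform in $t$.

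By Lemma S4, second moments are locally bounded. With $a_t=(\mathcal Lv)(z_t)$, the process $v_t-\int_0^ta_{t'}\mathrm dt'$ is a square-integrable martingale, and $\mathbb E\|v_{t+h}-v_t\|^2=O(|h|)$. Hence $\mathsf r_h=y_{t+h}-y_t-hv_t$ satisfies

$$\mathbb E\|\mathsf r_h\|^2=O(|h|^3),\qquad\mathbb E[\mathsf r_h|\mathcal F_t]=\int_0^h(h-t')\,\mathbb E[a_{t+t'}|\mathcal F_t]\,\mathrm dt'\quad(h>0).\tag{S3}$$

*Step 1: regularity.* Let $k(t)=\mathbb E\langle v_t,y_t-\nabla\varphi_t(y_t)\rangle$. By (S), $t\mapsto\nabla\varphi_t(y_t)$ is continuous in probability. Its law is always $\pi$, so it is continuous in $L^2$, and $k$ is continuous.

Coupling $y_{t+h}$ with $\nabla\varphi_t(y_t)$ gives $F_\eta(t+h)\le F_\eta(t)+hk(t)+O(|h|^{3/2})$. Exchanging $t$ and $t+h$ shows that $F_\eta'=k$.

For $h>0$, (S3) improves the remainder to $O(h^2)$. A $C^1$ function lying below its tangents to the right is concave, so $F_\eta$ is locally the sum of a concave function and a quadratic. The singular part of $F_\eta''$ is therefore nonpositive. It suffices to bound $F_\eta''(t)$ at points of twice differentiability that are Lebesgue points of $t\mapsto a_t\in L^2$. Fix such a $t$ and drop it from the notation.

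*Step 2: expansion.* Let $\bar v(y)=\mathbb E[v|y]$, which is a smooth function of $y$. Put $\tilde v=v-\bar v(y)$ and $\Sigma(y)=\mathrm{Cov}(v|y)$. For $h>0$, let $\varphi^h$ be the potential from (R) for the law of $y+hv$, which is again a Gaussian convolution.

Couple $y_{t+h}$ with $\nabla\varphi^h(y+hv)$. By (S3) and (S),

$$F_\eta(t+h)\le\mathsf F[y+hv]+\tfrac{h^2}2\mathbb E\langle a,y-\nabla\varphi(y)\rangle+o(h^2).$$

Couple $y+h\bar v$ with $\nabla\varphi(y)$. Then

$$\mathsf F[y+h\bar v]\le F_\eta(t)+hk(t)+\tfrac{h^2}2\mathbb E\|\bar v\|^2.$$

The function $\psi=\|\cdot\|^2/2-\varphi^h$ is an optimal Kantorovich potential for the law of $y+hv$. By duality, Taylor's formula and $\mathbb E[\tilde v|y]=0$,

$$\mathsf F[y+hv]-\mathsf F[y+h\bar v]\le\mathbb E[\psi(y+hv)-\psi(y+h\bar v)]=\tfrac{h^2}2\big(\mathbb E\|\tilde v\|^2-I_h\big),$$

where

$$I_h=2\int_0^1(1-\alpha)\,\mathbb E\big\langle\tilde v,\nabla^2\varphi^h(y+h\bar v+\alpha h\tilde v)\,\tilde v\big\rangle\,\mathrm d\alpha.$$

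Here $\varphi^h(y+h\bar v)$ is integrable, because it lies between an affine function of $y+h\bar v$ and $\mathbb E[\varphi^h(y+hv)|y]$.

*Step 3: $\liminf_{h\downarrow0}I_h\ge\mathbb E\operatorname{tr}(\Sigma\nabla^2\varphi)(y)$.* The integrand is nonnegative, so by Fatou's lemma we may fix $\alpha$ and $(x_t,v_t)$. Then $y$ has a Gaussian density and $\tilde v$ is a smooth function of $y$.

Insert a continuous cutoff in $y$, with compact support and values in $[0,1]$. The map $y\mapsto y+h\bar v+\alpha h\tilde v$ tends to the identity in $C^1$ on balls. For small $h$, a change of variables turns the expectation into $\int\operatorname{tr}(M_h\nabla^2\varphi^h)$. The matrix fields $M_h$ are continuous, supported in a fixed ball, and converge uniformly to $M_0$.

By (S), $\nabla^2\varphi^h\to\nabla^2\varphi$ as distributions. Being positive semidefinite, these Hessians have locally bounded mass and converge against continuous compactly supported functions. So the integral tends to $\int\operatorname{tr}(M_0\nabla^2\varphi)$. Letting the cutoff increase to $1$ proves the claim.

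*Step 4: conclusion.* Steps 2 and 3 give

$$F_\eta''\le\mathbb E\big[\|\bar v\|^2+\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla^2\varphi)\big]+\mathbb E\langle a,y-\nabla\varphi(y)\rangle.$$

Let $j(y)=\mathrm{KL}(\mathrm{law}(v|y)\,|\,\mathcal N)$. By convexity, $\mathbb Ej\le\mathcal E_v$. We have

$$\|\bar v\|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\le2j,$$

$$\operatorname{tr}(\Sigma\nabla^2\varphi)\ge d+\log\det\Sigma+\log\det\nabla^2\varphi,$$

$$-\log\det\nabla^2\varphi=-\log\frac{\rho^\eta}{\pi}+U-U(\nabla\varphi)\le-\log\frac{\rho^\eta}{\pi}+\langle\nabla U,y-\nabla\varphi\rangle.$$

The first line holds because Gaussian laws maximise entropy for a given covariance. The second is $\lambda\ge1+\log\lambda$ applied to eigenvalues. The third follows from (R) and the convexity of $U$.

Combining them with $a=-\nabla U(x)-v+w$ gives

$$F_\eta''+F_\eta'\le2\mathcal E_v-\mathrm{KL}(\rho^\eta|\pi)+\big((\mu\|w\|^2)^{1/2}+\kappa\eta\sqrt d\big)\sqrt{2F_\eta}.$$

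Moreover $\|\bar v\|^2\le2j$, so $|F_\eta'|\le2\sqrt{\mathcal E_vF_\eta}\le\mathcal E_v+F_\eta$. As $\eta\to0$, $F_\eta\to F$ locally uniformly. Lower semicontinuity of relative entropy and Fatou's lemma give the result. ∎

**Lemma S6.** *If $\mathrm{KL}(\mu_0|\Pi)\le N^C$, then $\mathrm{TV}(\mu_0P_T,\Pi P_T)$ is negligible.*

*Proof.* First take any initial law of finite entropy, and put $\mathcal G=\mathcal E+(F'+F)/4$. By (T), $F\le\mathcal E_x$. So Lemma S5 gives $\frac34\mathcal E\le\mathcal G\le\frac32\mathcal E$ almost everywhere. By Lemmas S1(v), S4 and S5,

$$\mathcal G'\le-\tfrac12\mathcal E_v-\tfrac14\mathcal E_x+C\ell^2\beta(1+\mathcal E)\le-\tfrac18\mathcal G+C\ell^{-3}.$$

Integrating, and using Lemma S4 as $t\downarrow0$, we obtain

$$\mathcal E(t)\le2\mathrm e^{-t/8}\mathcal E(0)+C\ell^{-3}\tag{S4}$$

for almost every $t$, and then for every $t$ by lower semicontinuity.

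Now take $\mu_0$ as in the statement. For integers $0\le k\le\ell$, let $\delta_k=\mathrm{TV}(\mu_0P_{k\ell},\Pi P_{k\ell})$, a nonincreasing sequence. By Lemma S4, both laws have entropy relative to $\Pi$ at most $\bar{\mathcal E}=N^C+2\Lambda+\tau\ell T$.

Suppose that $\delta_k\ge\mathrm e^{-\ell/16}$. Write the difference of the two laws as $\delta_k(\nu^+-\nu^-)$, with $\nu^\pm$ mutually singular probability measures. Each $\nu^\pm$ is at most $1/\delta_k$ times one of the two laws, so

$$\mathrm{KL}(\nu^\pm|\Pi)\le\log(1/\delta_k)+(\bar{\mathcal E}+1)/\delta_k.$$

By (S4), $\mathrm{KL}(\nu^\pm P_\ell|\Pi)\le1/8$. Pinsker's inequality gives $\mathrm{TV}(\nu^\pm P_\ell,\Pi)\le1/4$, hence $\delta_{k+1}\le\delta_k/2$. Therefore $\delta_\ell\le\max(2^{-\ell},\mathrm e^{-\ell/16})$, and $T=\ell^2$. ∎

### S1.3 Proof of Theorem 1

The estimate (2) is unbiased. By H3(ii)–(iii) and $\nabla U(0)=0$,

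$$\sum_i\mathbb E\|H_i(x)\|^2\le2\mathtt B^\star+2\mathtt M\langle x,\nabla U(x)\rangle.\tag{S5}$$

The terms $p^{-1}\mathbf 1\{i\in\mathcal A\}\mathscr C_i(H_i(x))$ are independent, with second moments at most $(1+\omega)p^{-1}\mathbb E\|H_i(x)\|^2$. So HS1 holds with $\tilde{\mathtt B}=2(1+\omega)\mathtt B^\star/p$ and $\tilde{\mathtt M}=2(1+\omega)\mathtt M/p$. Each call takes one round, and Theorem S1 applies. ∎

## S2 PROOF OF THEOREM 2

Set

$$K_1=(\sigma_\star^2+\mathtt Md)\Big(\frac1\varepsilon+\sqrt\kappa+\frac\kappa d\Big),\qquad n=\Big\lceil\frac{K_1}{\kappa d}\Big\rceil,\qquad J=\Big\lceil(1+\omega)\log\frac{\omega n(1+\mathtt B^\star)}\varepsilon\Big\rceil.$$

By H2, each memory update multiplies $\mathbb E\|\bar H_i-\eta_{i,j}\|^2$ by at most $(\omega^2+\omega)/(1+\omega)^2=1-1/(1+\omega)$. Given $\bar H_i$, the vector $\eta_{i,J}+g_{i,J}$ thus has mean $\bar H_i$ and variance at most

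$$\omega\,\mathrm e^{-J/(1+\omega)}\|\bar H_i\|^2\le\frac{\varepsilon\|\bar H_i\|^2}{n(1+\mathtt B^\star)}.$$

By independence and H3, the variance of $\sum_i\bar H_i$ is at most $2(\sigma_\star^2+\mathtt M\langle x,\nabla U\rangle)/n$. Together with (S5) and $\mathbb E\|\bar H_i\|^2\le\mathbb E\|H_i(x)\|^2$, this gives HS1 with

$$\tilde{\mathtt B}=2(\sigma_\star^2+\varepsilon)/n,\qquad\tilde{\mathtt M}=4\mathtt M/n.$$

Theorem S1 then requires $\tilde O(K_1/n+\kappa d)=\tilde O(\kappa d)$ calls.

Allot $\lceil8(n+J+1+\ell+\log b)/p\rceil$ rounds to each call. If some client is active fewer than $n+J+1$ times during a call, stop and return $\theta_0$. By Chernoff's bound this has probability at most $\mathrm e^{-\ell}$ per call, which is negligible in total, so (4) holds. The number of rounds is

$$\tilde O\big(\kappa d(n+\omega)/p\big)=\tilde O\big((K_1+\omega\kappa d)/p\big)=\tilde O(\mathtt V_+/\varepsilon+K_+).\qquad∎$$

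## S3 PROOF OF THEOREM 3

We hide the difference between two targets in a rare event. Case (a) adapts the construction of Chen et al. (2026, Proposition 4.1). Cases (b) and (c) produce the terms $\mathtt Md$ and $\omega\mathtt B^\star$.

Let $\delta=C_2\varepsilon\le1$, with $C_2$ a large absolute constant. For $j\in\{0,1\}$, let

$$U^j(x)=\|x\|^2-j\delta g(x),\qquad U_i^j(x)=U^j(x)/b+c_ix_1,\qquad\sum_ic_i=0,$$

and let $\pi^j$ be the corresponding target. In each case $\|\nabla^2g\|\le1$, so H1 holds.

In each case we also exhibit a function $f$, bounded and Lipschitz with absolute constants, such that $\pi^1f-\pi^0f\ge c\delta$. For $C_2$ large, the output laws $\mu^0,\mu^1$ of an accurate algorithm then satisfy $\mathrm{TV}(\mu^0,\mu^1)\ge c\varepsilon$. If the two runs can be coupled so that they separate with probability at most $\alpha$ in each round, it follows that

$$K\ge c\varepsilon/\alpha.\tag{S6}$$

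Below, $\iota_i$ denotes a Bernoulli variable with parameter $q$, drawn afresh for each client and round.

In cases (a) and (b), take $c_i=0$ and

$$H_i^j(x)=b^{-1}\big(2x-j\delta\,\iota_i\nabla g(x)/q\big),$$

so that H3(i) holds. Instance $0$ satisfies all of H3, since $b\mathtt M\ge8$. Let $\mathscr C_i(y)$ equal $(1+\omega)y$ with probability $1/(1+\omega)$, and $0$ otherwise. This operator satisfies H2.

The fields of the two instances coincide unless $\iota_i=1$, so we may take $\alpha=pbq$. For memoryless clients, a difference matters only if the message is not erased, so we may take $\alpha=pbq/(1+\omega)$.

**(a) Noise at the minimiser.** Take $g(x)=x_1$ and $q=\delta^2/(\delta^2+b\sigma_\star^2)$. Condition H3(ii) holds because the noise does not depend on $x$. At the minimiser $(\delta/2,0,\dots,0)$ of $U^1$, each $H_i^1$ is centred, with second moment $\delta^2(1-q)/(qb^2)=\sigma_\star^2/b$. This gives H3(iii).

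For $f(x)=\sin x_1$ we have $\pi^1f-\pi^0f=\mathrm e^{-1/4}\sin(\delta/2)$. By (S6), $K\ge c\sigma_\star^2/(p\varepsilon)$.

**(b) Multiplicative noise.** Take $g(x)=\|x\|^2/(2\sqrt d)$ and $q=2\delta^2/(b\mathtt Md)$. The fields vanish at the minimiser $0$. Condition H3(ii) holds because

$$\mathbb E\Big(2-\frac{\delta\iota_i}{q\sqrt d}\Big)^2\le4+\frac{b\mathtt M}2\le b\mathtt M\Big(2-\frac\delta{\sqrt d}\Big).$$

For $Z\sim\mathcal N$, the targets are the laws of $Z/\sqrt2$ and $\lambda Z/\sqrt2$, where $\delta/(4\sqrt d)\le\lambda-1\le\delta/(2\sqrt d)$. Let $f(x)$ be $\sqrt2\|x\|-\sqrt d$ truncated to $[-7,7]$.

We have $\mathbb P(\|Z\|\ge\sqrt d/2)\ge3/16$ by the Paley–Zygmund inequality. Also $\mathbb P(|\|Z\|-\sqrt d|>4)\le1/8$, because $\mathbb E(\|Z\|-\sqrt d)^2\le2$. So the nonnegative variable $f(\lambda Z/\sqrt2)-f(Z/\sqrt2)$ is at least $\delta/8$ with probability at least $1/16$.

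By (S6), $K\ge c\mathtt Md/(p\varepsilon)$ in general, and $K\ge c(1+\omega)\mathtt Md/(p\varepsilon)$ for memoryless clients.

**(c) Heterogeneity, for memoryless clients.** If $b\mathtt B^\star<400$, then $\mathtt B^\star\le50\mathtt M$ and case (b) already gives $K\ge c\mathtt V/\varepsilon$. So assume $b\mathtt B^\star\ge400$.

Choose $c_i$ with zero sum and $\frac12\sqrt{\mathtt B^\star/b}\le|c_i|\le\sqrt{\mathtt B^\star/b}$. This is possible using pairs proportional to $(1,-1)$ and, for odd $b$, one triple proportional to $(1,-\frac12,-\frac12)$. Let $g$ be a fixed nonzero smooth function of $x_1$, supported in $[1,2]$, with $|g|,|g'|,|g''|\le1$.

Use exact gradients, $H_i^j=\nabla U_i^j$. Both minimisers are $0$, and each $U_i^j$ is convex with a $(3/b)$-Lipschitz gradient. Hence H3 holds, even with $\sigma_\star=0$.

In instance $0$, let $\mathscr C_i$ be the identity. In instance $1$, the map $\nabla U_i^1$ is a bijection of $\mathbb R^d$, so we can define

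$$\mathscr C_i\big(\nabla U_i^1(x)\big)=\nabla U_i^0(x)-\frac{\delta\iota_i}{qb}\nabla g(x),\qquad q=\frac{16\delta^2}{\omega b\mathtt B^\star}.$$

This operator is unbiased, and it is exact unless $x_1\in[1,2]$. On that slab its variance is at most $\delta^2/(qb^2)=\omega\mathtt B^\star/(16b)$, while

$$\|\nabla U_i^1(x)\|\ge|c_i|-5/b\ge\tfrac14\sqrt{\mathtt B^\star/b}.$$

So H2 holds.

The messages in the two instances agree unless $\iota_i=1$, so we may take $\alpha=pbq$. For $f=g$ we have $\partial_\delta(\pi^1g)=\mathrm{Var}_{\pi^1}(g)\ge c$ for all $\delta\in[0,1]$. By (S6), $K\ge c\omega\mathtt B^\star/(p\varepsilon)$.

Cases (a) and (b) give $K\ge c\mathtt V_+/\varepsilon$. Since $\omega\ge1$, cases (b) and (c) give $K\ge c\mathtt V/\varepsilon$ for memoryless clients. ∎
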